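# Optimal Approximation Factors for Collaborative Learning with Identical Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Collaborative PAC Learning of $n$ data distributions with a common marginal. We assume that, among $k$ unknown classifiers from a class of VC dimension $d$, each distribution has one with error at most $\epsilon$. Deng and Qiao [DQ24] showed how to find $k$ classifiers in the class that achieve error $(3+\alpha)\epsilon$, using roughly $(kd+n)/\epsilon$ samples. We determine how far the factor $3$ can be lowered.

For fixed $k$, the answer is exactly $3/2$ when $k=1$ and exactly $5/3$ when $k\ge2$. Any smaller factor requires $\Omega(nd/\epsilon)$ samples, as many as learning the distributions separately. Any larger factor is achievable with $\mathrm{poly}(k)\cdot\tilde O((d+n)/\epsilon)$ samples. We also show that no factor below $7/3$ is achievable within the sample bound of [DQ24], which is linear in $k$. These lower bounds are unconditional.

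## 1 Introduction

Different users often see the same kind of data but disagree on how to label it. A provider who serves them may be able to maintain only a few models, all from a prescribed family. How well can every user be served, if the provider cannot afford to collect a full training set from each?

Deng and Qiao [DQ24] formalized this setting by extending *Collaborative PAC Learning* [BHPQ17] to $k$ different labeling functions. For distributions with identical marginals, they gave a clustering algorithm that draws large samples from only $k$ of the $n$ distributions. The algorithm is *strongly proper*: it returns at most $k$ distinct classifiers, all in the hypothesis class. Its error exceeds the benchmark by a factor of about $3$, which comes from a triangle inequality.

Without strong properness, any factor above $1$ is achievable sample-efficiently [DQ24, Theorem 1 and the subsequent discussion]. One might expect the same of strongly proper learners with unlimited computation. We show that this is false, and we find the exact limit. Our contributions are the following; formal statements appear in Section 1.2.

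- We construct instances on which strongly proper learners need $\Omega(nd/\epsilon)$ samples to achieve a factor below $3/2$ for $k=1$, or below $5/3$ for $k\ge2$.
- For large $k$, we show that a factor below $7/3$ requires a number of samples that is superlinear in $k$.
- We give a learner showing that the constants $3/2$ and $5/3$ are tight.

### 1.1 Problem Setup

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$. The distributions $\mathcal D_1,\dots,\mathcal D_n$ over $\mathcal X\times\{0,1\}$ all have the same marginal $\mu$ on $\mathcal X$. We write $\mathrm{err}_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$.

We assume *$(k,\epsilon)$-realizability* [CM12, DQ24]: there are $f_1^*,\dots,f_k^*\in\mathcal F$ with $\min_j\mathrm{err}_{\mathcal D_i}(f_j^*)\le\epsilon$ for all $i\in[n]$.

The learner knows $\mathcal F$, $k$ and $\epsilon$. It samples adaptively from the distributions and outputs $\hat f_1,\dots,\hat f_n$. It is *$(\rho\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, every $\hat f_i$ has error at most $\rho\epsilon$ on $\mathcal D_i$. It is *strongly proper* if $\{\hat f_1,\dots,\hat f_n\}$ is always a subset of $\mathcal F$ of size at most $k$. Its sample complexity is the worst-case expected total number of samples.

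Theorem 4 of [DQ24] achieves $\rho=3+\alpha$, for any fixed $\alpha>0$, with sample complexity

$$O\left(\frac{kd\log(1/\epsilon)+n\log(n/\delta)}{\epsilon}\right).\tag{1}$$

### 1.2 Our Results

Let $\rho_1=3/2$, and let $\rho_k=5/3$ for $k\ge2$.

**A barrier for every $k$.** Below the factor $\rho_k$, collaboration gives essentially no benefit.

**Theorem 1.** *Let $k\ge1$ and $\rho<\rho_k$. There is a constant $C$, depending only on $\rho$, such that the following holds whenever $n\ge2k$, $d\ge C\log n$ and $\epsilon\le1/C$. For some class of VC dimension at most $d$ and some marginal $\mu$, every strongly proper $(\rho\epsilon,1/3)$-PAC learner has sample complexity at least $nd/(C\epsilon)$, even if it knows $\mu$.*

The bound is tight up to a factor of $\log(1/\epsilon)$. Indeed, $O(d\log(1/\epsilon)/\epsilon)$ samples from each distribution, followed by exhaustive search, achieve any fixed factor above $1$.

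**A higher barrier for large $k$.** A second construction rules out larger factors when the dependence on $k$ must be linear.

**Theorem 2.** *For every $\rho<7/3$, there is a constant $C$ such that the conclusion of Theorem 1 holds whenever $k=2^r-1$ and $n=(r+1)2^{r-1}$ for an integer $r\ge2$, $d\ge C\log n$, and $\epsilon\le1/(Cr)$.*

Take $\epsilon=1/(Cr)$ and $d$ large. Then the lower bound is $\Omega(kd\log k/\epsilon)$, whereas (1) is $O(kd\log\log k/\epsilon)$. So no strongly proper learner with sample complexity (1) achieves a factor below $7/3$.

**A matching learner.** The factor $\rho_k$ can be approached for every class, without knowing the marginal.

**Theorem 3.** *For all $k\ge1$ and $\alpha,\epsilon,\delta\in(0,1/2]$, there is a strongly proper $((\rho_k+\alpha)\epsilon,\delta)$-PAC learner with sample complexity*

$$(k+1)^{O(1/\alpha^2)}\cdot\frac{d\log(1/\epsilon)+n\log(n/\delta)}{\epsilon}.$$

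Thus, for fixed $k$, the overhead multiplying $d$ drops from linear in $n$ to independent of $n$ as the factor crosses $\rho_k$.

**Remark.** This learner is not computationally efficient. When $k$ is part of the input, that is unavoidable unless $\mathsf{RP}=\mathsf{NP}$, by the usual reduction for the $k$-supplier problem (see [HS86]). Let $\mu$ be uniform on the vertices of a graph, let $\mathcal F$ consist of the singletons, and let each edge define a distribution that labels exactly its endpoints with $1$. For $\epsilon=1/|\mathcal X|$, every error is $\epsilon$ or $3\epsilon$, so any factor below $3$ yields a vertex cover of size $k$.

### 1.3 Related Work

**Proper multi-distribution learning.** The closest lower bound is due to Zhang, Zhan, Chen, Du and Lee [ZZC+24]. For unrestricted distributions, they show that finding one hypothesis in the class with additive excess error $\epsilon$ takes $\Omega(nd/\epsilon^2)$ samples. We borrow their idea of hiding a good hypothesis in one of $n$ blocks, each of which must be checked on its own distribution. Our constructions do this under a common marginal and with a multiplicative gap, which Theorem 3 shows to be the largest possible for fixed $k$.

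Nguyen and Zakynthinou [NZ18] give multiplicative guarantees for improper and randomized predictors. Other work considers shared conditional label distributions [LMZ24] or bounded label noise [HSJ26]. To our knowledge, $3$ was the best factor known for sample-efficient strongly proper learning under identical marginals, and no statistical barrier was known.

**Optimal approximation factors.** Bousquet, Kane and Moran [BKM19] showed that the optimal factor in density estimation is $3$ for proper learners and $2$ for improper ones. Their lower bound also plants a random pattern that a small sample cannot detect. In our problem, each distribution on its own can be learned properly with any factor above $1$. The barrier arises only from sharing the classifiers.

**Core-sets.** Our learner measures progress by the radius of a smallest enclosing ball, as in [BHI02]. We bound the number of heavily sampled distributions by a version of the semi-ladder argument of [FPST19].

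## 2 Discussion on Open Problems

**Linear dependence on $k$.** The best factor achievable with sample complexity (1) lies in $[7/3,3]$. We do not determine it.

**Efficient learners for fixed $k$.** Can the factor $\rho_k+\alpha$ be achieved sample-efficiently with polynomially many calls to an ERM oracle for $\mathcal F$?

**Additional classifiers.** How does the threshold change if the learner may return $k'>k$ members of $\mathcal F$?

## 3 Sample Complexity Lower Bounds

For $a,b\in[0,1]$, let

$$\ell(a,b)=a+b-2ab.$$

Two bits with means $a$ and $b$ disagree with probability $\ell(a,b)$ if they are independent, and with probability $|a-b|$ if they are optimally coupled. In our instances, it takes $\Omega(d/\epsilon)$ samples to tell whether the labels of a given distribution are coupled with some classifier.

### 3.1 Reduction to a Query Problem

Let $q$ be a power of two. Let $\lambda$ be a measure on a finite set $\Omega$ with $\epsilon\lambda(\Omega)\le1$. A *profile* is a map from $\Omega$ to $\{0,1/q,\dots,1\}$. For profiles $a$ and $b$, define

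$$L_\lambda(a,b)=\int\ell(a,b)\,d\lambda,\qquad\Delta_\lambda(a,b)=\int|a-b|\,d\lambda\le L_\lambda(a,b).$$

A *configuration* consists of profiles $a_1,\dots,a_n$ and a set $\mathcal B$ of at most $n$ profiles. We require each $a_i$ to be $\{0,1\}$-valued outside a set of mass at most $q$.

**The hypothesis class.** Let $m=\lfloor d/(2\log_2q)\rfloor$ and

$$\mathcal X=\big(\Omega\times\mathrm{GF}(q)^m\times\mathrm{GF}(q)\big)\cup\{\star\}.$$

The marginal $\mu$ picks each $\omega\in\Omega$ with probability $\epsilon\lambda(\omega)$ and appends a uniform pair $(z,z_0)$. The remaining mass is on $\star$, where all labels and classifiers are $0$.

Fix a bijection $\iota:\mathrm{GF}(q)\to\{0,\dots,q-1\}$. For a profile $b$ and a *key* $w\in\mathrm{GF}(q)^m$, let

$$f_{b,w}(\omega,z,z_0)=\mathbf 1\{\iota(w\cdot z+z_0)<q\,b(\omega)\}.$$

The class is $\mathcal F=\{f_{b,w}:b\in\mathcal B,\ w\in\mathrm{GF}(q)^m\}$. If $d\ge2\log_2n$, then $|\mathcal F|\le2^d$, so its VC dimension is at most $d$.

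**The distributions.** A hidden set $J\subseteq[n]$ specifies which distributions have keys. If $i\in J$, then $\mathcal D_i$ is labeled by $f_{a_i,w_i}$ for an independent uniform key $w_i$. Otherwise, the label of $(\omega,z,z_0)$ is a fresh $\mathsf{Bernoulli}(a_i(\omega))$ bit.

For $w\ne w'$, the values $w\cdot z+z_0$ and $w'\cdot z+z_0$ are independent and uniform. Hence

$$\mathrm{err}_{\mathcal D_i}(f_{b,w})=\begin{cases}\epsilon\,\Delta_\lambda(a_i,b),&i\in J\text{ and }w=w_i,\\ \epsilon\,L_\lambda(a_i,b),&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 1.** *Let $k\le n$, $n\ge2$, and $d\ge C\log n$ for a sufficiently large $C=C(q)$. Let $J$ be a random set for which the instance is always $(k,\epsilon)$-realizable. Suppose that a strongly proper $(\rho\epsilon,1/3)$-PAC learner has sample complexity $M$.*

*Then some algorithm makes at most $120q\epsilon M/m$ queries of the form "is $i\in J$?" and outputs at most $k$ profiles in $\mathcal B$, such that the following holds with probability at least $1/2$. For every $i\in[n]$, either $i$ was queried and lies in $J$, or $L_\lambda(a_i,b)\le\rho$ for some output profile $b$.*

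*Proof.* Let $s=\lfloor m/(12q\epsilon)\rfloor$, and draw the first $s$ unlabeled instances of each $\mathcal D_i$ in advance. Call an instance *informative* if $0<a_i(\omega)<1$. The labels of the other instances depend on neither $J$ nor the keys.

Call a prefix of $s$ instances *good* if at most $m/2$ of them are informative, and the vectors $z$ of the informative ones are linearly independent. The expected number of informative instances is at most $m/12$. By a Chernoff bound, the first condition fails with probability at most $2^{-m/2}$. A collection of at most $m/2$ uniform vectors is dependent with probability at most $q^{-m/2}$. So all prefixes are good except with probability $2n2^{-m/2}$.

On a good prefix, the values $w_i\cdot z+z_0$ at the informative instances are independent and uniform. Given these values, $w_i$ is uniform on an affine subspace of size at least $2^{m/2}$. We may therefore draw the values first, use them to label the prefix, and defer the choice of $w_i$. These labels have the correct distribution whether or not $i\in J$.

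The query algorithm gives up if some prefix is not good. Otherwise, it simulates the learner for at most $10M$ samples. When the learner requests sample number $s+1$ from $\mathcal D_i$, the algorithm queries $i$. If $i\in J$, it draws $w_i$ from its conditional distribution. It can then generate all further samples of $\mathcal D_i$. The number of queries is at most $10M/(s+1)\le120q\epsilon M/m$.

Write each of the learner's at most $k$ outputs as $f_{b,w}$, and return their profiles. The keys of the unqueried members of $J$ are still deferred. So the probability that one of them equals an output key is at most $nk2^{-m/2}$.

By (2), the conclusion holds unless the learner errs, the sample budget is exceeded, a prefix is not good, or such keys coincide. For large $C$, these events have total probability at most

$$\frac13+\frac1{10}+3n^22^{-m/2}\le\frac12.\qquad\blacksquare$$

Below, $q$ depends only on $\rho$. It therefore suffices to exhibit configurations that require $\Omega(n)$ queries.

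### 3.2 Hiding a Single Key

A *cube of mass $\beta$* is a set $\{0,1\}^t$ with the uniform measure of total mass $\beta$. We denote its coordinate functions by $\chi_1,\dots,\chi_t$.

*Proof of Theorem 1, the $k=1$ case.* Let $q=2$. The space $\Omega$ consists of an $n$-dimensional cube of mass $1$ and one further point of mass $1$. On the cube, let $a_i=\chi_i$ and $b_i=1-\chi_i$. On the further point, all profiles equal $1/2$. Let $\mathcal B=\{b_1,\dots,b_n\}$. For $j\ne i$,

$$\Delta_\lambda(a_i,b_i)=1,\qquad L_\lambda(a_j,b_i)=1,\qquad L_\lambda(a_i,b_i)=\tfrac32.$$

Let $J=\{I\}$ for a uniform $I\in[n]$. By (2), the classifier $f_{b_I,w_I}$ has error $\epsilon$ on every distribution.

Every profile $b_i$ has $L_\lambda(a_i,b_i)>\rho$. So the algorithm of Lemma 1 can succeed only by querying $I$. Doing so with probability $1/2$ takes at least $n/2$ queries. $\blacksquare$

With two classifiers, one can be responsible for the cube and the other for the key. This gives a larger gap.

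*Proof of Theorem 1, the $k\ge2$ case.* Choose $q$ with $\frac53-\frac2{3q}>\rho$, and let $n'=n-k+1\ge n/2$. Take an $n'$-dimensional cube and three further points. Define the following profiles, where $i\in[n']$.

| | cube | $\omega_1$ | $\omega_2$ | $\omega_3$ |
|---|---|---|---|---|
| mass | $4/3$ | $q/3$ | $1/3$ | $2/3$ |
| $a_i$ | $\chi_i$ | $1/q$ | $0$ | $0$ |
| $a_0$ | $0$ | $0$ | $1$ | $1$ |
| $b_i$ | $1-\chi_i$ | $0$ | $0$ | $0$ |
| $b_0$ | $0$ | $1/q$ | $1$ | $0$ |

The $a$'s define distributions, and the $b$'s belong to $\mathcal B$. For distinct $i,j\in[n']$,

$$L_\lambda(a_j,b_i)=L_\lambda(a_0,b_0)=\Delta_\lambda(a_i,b_0)=1,$$

$$L_\lambda(a_i,b_i)=L_\lambda(a_0,b_i)=\tfrac53,\qquad L_\lambda(a_i,b_0)=\tfrac53-\tfrac2{3q}.$$

If $k>2$, add a $(k-2)$-dimensional cube of mass $4$, on which the profiles above vanish. Each of its coordinate functions, extended by zero, is a *padding profile*. Each padding profile defines a distribution and also belongs to $\mathcal B$. Its $L_\lambda$-value with any other profile is at least $2$. There are now $n$ distributions, $|\mathcal B|=n$, and $\lambda(\Omega)\le q+7$.

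Let $J=\{I\}$ for a uniform $I\in[n']$. The instance is $(k,\epsilon)$-realizable. The classifier $f_{b_0,w_I}$ serves $a_0$ and $a_I$, the profile $b_I$ serves all other $a_j$, and each padding profile serves itself.

Suppose that the algorithm of Lemma 1 succeeds without querying $I$. It must output all $k-2$ padding profiles. It must also output $b_0$, to serve $a_0$. None of these serves any $a_i$ with $i\in[n']$, so the single remaining profile must serve them all. This is impossible, because $b_i$ fails on $a_i$. Hence success requires querying $I$, and at least $n'/2$ queries are needed. $\blacksquare$

### 3.3 Hiding Many Keys

*Proof of Theorem 2.* Choose $q$ with $\frac73-\frac2{3q}>\rho$. For each $t\in[r]$, the space $\Omega$ has a point $\omega_t$ of mass $1$ and a point $\omega_t'$ of mass $4/3$. It also has a point $\omega_0$ of mass $q/3$. Thus $\lambda(\Omega)=(7r+q)/3$.

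For $u\in\{0,1\}^r$, let $[u]$ be the profile that equals $u_t$ on $\omega_t$ and $\omega'_t$ for every $t$, and equals $0$ on $\omega_0$. Obtain $[u,t]$ from $[u]$ by changing the value on $\omega'_t$ to $1/2$ and the value on $\omega_0$ to $1/q$. We call $u$ the *base* of these profiles, and call it even or odd according to its Hamming weight.

- The distributions have profiles $[u,t]$ for even $u$ and $t\in[r]$, and $[v]$ for odd $v$.
- The set $\mathcal B$ consists of $[u]$ for even $u$, and $[v,t]$ for odd $v$ and $t\in[r]$.

Both lists have length $n$. Writing $u\oplus e_t$ for $u$ with bit $t$ flipped, we have

$$L_\lambda([u,t],[u])=L_\lambda([v],[v,t])=\Delta_\lambda([u,t],[u\oplus e_t,t])=1.$$

**Different bases are far apart.** Let $a$ be the profile of a distribution, and let $b\in\mathcal B$ have a different base. Each coordinate in which the bases differ contributes at least $1+\frac23$ to $L_\lambda(a,b)$, so two such coordinates contribute more than $7/3$.

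If the bases differ in exactly one coordinate, they have opposite parities. Then either both profiles are Boolean and $L_\lambda(a,b)=7/3$, or both equal $1/q$ on $\omega_0$, which contributes a further $\frac23-\frac2{3q}$. In all cases, $L_\lambda(a,b)>\rho$.

**The hidden set.** Choose an independent uniform $t(u)\in[r]$ for each even $u$. Let $J_0$ consist of all $[u,t]$ with $u$ even and $t\ne t(u)$. Choose a uniform even $u^*$, and let $J=J_0\cup\{[u^*,t(u^*)]\}$.

To see that the instance is realizable, take one classifier for each base other than $u^*$. For the base $u^*\oplus e_t$, use the profile $[u^*\oplus e_t,t]$ with the key of $[u^*,t]$. These $k$ classifiers achieve error at most $\epsilon$ on every distribution.

**The query bound.** Any $k$ profiles miss some base. On a successful run, all distributions with that base were queried and lie in $J$. So the base is $u^*$, and the algorithm queried $[u^*,t(u^*)]$.

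Until that query, the runs on $J$ and on $J_0$ agree. The success probability is therefore at most $\mathbb E[Z]/2^{r-1}$, where $Z$ counts the even $u$ for which the run on $J_0$ queries $[u,t(u)]$.

Suppose that there are at most $Q$ queries. At most $2Q/r$ bases receive $r/2$ queries or more. A query preceded by fewer than $r/2$ queries with the same base $u$ discovers $t(u)$ with conditional probability at most $2/r$. Thus $\mathbb E[Z]\le4Q/r$, and success probability $1/2$ requires $Q\ge r2^{r-1}/8=\Omega(n)$. $\blacksquare$

## 4 Sample Complexity Upper Bound

In this section, we prove Theorem 3. The learner first samples heavily from a small pool of distributions, until each of the $n$ distributions is well predicted by a convex combination of classifiers. It then builds a list of $k$-tuples of classifiers, without further samples. The list contains a good tuple, and it is short enough to test on all distributions.

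Let $p_i(x)=\Pr_{\mathcal D_i}[y=1\mid x]$. Inner products and norms are in $L_2(\mu)$ unless a subscript says otherwise. For $a,b:\mathcal X\to[0,1]$, let $L(a,b)=\mathbb E_\mu[\ell(a(x),b(x))]$.

The function $L$ is affine in each argument, satisfies the triangle inequality, and is at least $\|a-b\|^2$. For Boolean $f$, we have $L(p_i,f)=\mathbb E_\mu|p_i-f|=\mathrm{err}_{\mathcal D_i}(f)$. We write $\mathrm{clip}$ for truncation to $[-1,1]$.

### 4.1 Two Inequalities

The constants $3/2$ and $5/3$ come from the next lemma. When we apply it, $f$ and $c$ will have error about $\epsilon$, and the inner products will be at most a small multiple of $\epsilon$.

**Lemma 2.** *Let $p,b,b',c:\mathcal X\to[0,1]$, and let $f$ be Boolean. With $\phi=\mathrm{clip}(4c-4b)$,*

$$2L(p,b)\le L(p,f)+2L(p,c)+2\langle1-2c,b-c\rangle+\langle\phi,f-b\rangle.\tag{3}$$

*With $\phi=\mathrm{clip}(8c-4b'-2b-1)$,*

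$$L(p,b)+2L(p,b')\le L(p,f)+4L(p,c)+4\langle1-2c,b'-c\rangle+\langle\phi,f-b\rangle.\tag{4}$$

*Proof.* We argue pointwise. Suppose that $h$ is affine with slope $\sigma$, and that $h(a)\le|a-b|$ for all $a\in[0,1]$.

The difference $h(a)-\mathrm{clip}(\sigma)(a-b)$ is maximized on $[0,1]$ at $a=b$ if $|\sigma|\le1$, at $a=1$ if $\sigma>1$, and at $a=0$ if $\sigma<-1$. At that point, it equals $h(a)-|a-b|\le0$. Therefore,

$$h(p)\le\mathrm{clip}(\sigma)(p-b)\le|p-f|+\mathrm{clip}(\sigma)(f-b).\tag{5}$$

For (3), take

$$h(a)=2\ell(a,b)-2\ell(a,c)-2(1-2c)(b-c)=4(b-c)(c-a).$$

Its slope is $4c-4b$, and $h(a)\le(b-a)^2\le|a-b|$.

For (4), take

$$h(a)=\ell(a,b)+2\ell(a,b')-4\ell(a,c)-4(1-2c)(b'-c),$$

whose slope is $8c-4b'-2b-1$. The bound $h(a)\le|a-b|$ follows from these two relations:

$$\ell(a,b)-|a-b|=2\min\{a,b\}(1-\max\{a,b\})\le2a(1-a),$$

$$2\ell(a,c)+2(1-2c)(b'-c)-\ell(a,b')=a(1-a)+b'(1-b')+(a+b'-2c)^2\ge a(1-a).$$

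Integrating (5) proves both claims. $\blacksquare$

### 4.2 Technical Lemmas

Fix $\eta\le10^{-4}$, to be chosen as $\Theta(\alpha^2)$, and set

$$\gamma=20\sqrt\eta,\quad T=\lceil7/\eta\rceil+1,\quad K=(k+1)^T,\quad\theta=\frac1{2nk^2K^T},\quad\delta'=\frac\delta{10K}.$$

Let $\Lambda=d\log_2(1/\epsilon)+\log_2(1/\delta)$. The symbol $\lesssim$ hides a factor of $(k+1)^{O(1/\eta)}$.

For finite $\mathcal H\subseteq\mathcal F$, let $\Phi$ consist of the functions $\mathrm{clip}(15u)$, where $u$ is a convex combination of the constants $\pm1$ and the functions $\pm f$ for $f\in\mathcal H$. The following routine lemma is proved in Appendix A.

**Lemma 3.** *From $\lesssim\Lambda/\epsilon$ unlabeled samples, one can compute a set $\mathcal H\subseteq\mathcal F$ with $\ln|\mathcal H|\lesssim\Lambda$ and an empirical measure $\hat\mu$, such that the following hold with probability at least $1-2\delta'$:*

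1. *Every $f\in\mathcal F$ has some $g\in\mathcal H$ with $L(f,g)\le\eta\epsilon$.*
2. *For all $\phi\in\Phi$ and all $f,g\in\mathcal H$ with $L(f,g)\le12\epsilon$,*

$$\big|\langle\phi,f-g\rangle-\langle\phi,f-g\rangle_{\hat\mu}\big|\le\eta\epsilon.\tag{6}$$

Call a nonempty set $A\subseteq\mathcal H$ *local* if $L(f,g)\le12\epsilon$ for all $f,g\in A$. By linearity, both this bound and (6) extend to all $f,g$ in the convex hull of a local set.

**Definition 4 (Center).** For nonempty $A\subseteq\mathcal H$, let

$$\Gamma(A)=\max_{b\in\mathrm{conv}(A)}\langle b,1-b\rangle_{\hat\mu},$$

and let the *center* $c(A)$ be a fixed maximizer.

The function $\Gamma$ is monotone under inclusion. Geometrically, it is the squared radius of the smallest ball containing $A$ in $L_2(\hat\mu)$.

**Lemma 5.** *Assume (6). Let $A$ be local, and let $c=c(A)$.*

*(a) We have $0\le\Gamma(A)\le7\epsilon$, and $\langle1-2c,b-c\rangle\le\eta\epsilon$ for all $b\in\mathrm{conv}(A)$.*

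*(b) If $\emptyset\ne B\subseteq A$ and $\Gamma(B)\ge\Gamma(A)-\eta\epsilon$, then $v=c(B)-c$ satisfies $\|v\|^2\le2\eta\epsilon$ and $|\langle1-2c,v\rangle|\le2\eta\epsilon$.*

*(c) If, in addition, $p:\mathcal X\to[0,1]$ satisfies $L(p,c)\le18\epsilon$, then $|L(p,c(B))-L(p,c)|\le14\sqrt\eta\,\epsilon$.*

*Proof.* The quantity $2\Gamma(A)$ is an average of $\hat\mu(f\ne g)$ over pairs $f,g\in A$. Each term is at most $13\epsilon$, by (6) with $\phi=f-g$.

Optimality of $c$ gives $\langle1-2c,b-c\rangle_{\hat\mu}\le0$ for all $b\in\mathrm{conv}(A)$. Since $1-2c\in\Phi$, part (a) follows from (6).

For (b), expanding the quadratic gives

$$\Gamma(A)-\Gamma(B)=\|v\|_{\hat\mu}^2+\big(-\langle1-2c,v\rangle_{\hat\mu}\big).$$

Both terms are nonnegative, so both are at most $\eta\epsilon$. Now apply (6) with $\phi=v$ and with $\phi=1-2c$.

For (c), the difference equals $\langle1-2c,v\rangle+2\langle c-p,v\rangle$. By Cauchy–Schwarz, its absolute value is at most $2\eta\epsilon+2\sqrt{18\epsilon\cdot2\eta\epsilon}\le14\sqrt\eta\,\epsilon$. $\blacksquare$

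### 4.3 The Learning Algorithm

Call an estimate $\hat\xi$ of $\xi$ *accurate* if $|\hat\xi-\xi|\le\eta\max\{\xi,\epsilon\}$. The value $L(p_i,c)$ is the mean of $|c(x)-y|\in[0,1]$ under $\mathcal D_i$. By Bernstein's inequality, $O(\log(R/\delta')/(\eta^2\epsilon))$ samples from each relevant distribution make $R$ such estimates simultaneously accurate, except with probability $\delta'$. Every estimation step below uses this many fresh samples.

**The pool.** The algorithm maintains a pool $P\subseteq[n]$. For $i\in P$, let $N_i$ and $N_i^+$ consist of the $f\in\mathcal H$ whose estimated error on $\mathcal D_i$ is at most $(1+3\eta)\epsilon$ and $5\epsilon$, respectively. Let $\mathcal V$ be the family of nonempty intersections of between $1$ and $T$ of the sets $N_i$.

- A set $V\in\mathcal V$ *covers* $i\in[n]$ if the estimate of $L(p_i,c(V))$ is at most $(1+\gamma)\epsilon$.
- A tuple $f\in\mathcal H^k$ is *feasible* if every $N_i$, $i\in P$, contains some $f_j$.
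- A tuple $f$ *explains* $i$ if some $f_j$ lies in some $V\in\mathcal V$ that covers $i$.

**Stable sets.** Once the pool is complete, split $\bigcup_{i\in P}N_i^+$ into *cells* according to membership in all the sets $N_i$ and $N_i^+$. A *box* is a product of $k$ cells.

For $A\subseteq\mathcal H^k$, let $A_j$ be its projection onto coordinate $j$. A nonempty set $A$ is *stable* if every $B\subseteq A$ with $|B|\ge\theta|A|$ satisfies $\Gamma(B_j)\ge\Gamma(A_j)-\eta\epsilon$ for all $j$.

Given $A$, each triple $(j,j',V)\in[k]^2\times\mathcal V$ defines a test function $\phi$. It is the function in (3) if $k=1$, and the function in (4) if $k\ge2$, with

$$b=c(A_j),\qquad b'=c(A_{j'}),\qquad c=c(V).$$

A tuple $f\in A$ is *typical* if, for every triple, at least $\theta|A|$ tuples $g\in A$ satisfy $\langle\phi,g_j-f_j\rangle_{\hat\mu}\ge0$.

> **Algorithm 1: Strongly Proper Learning under Identical Marginals**
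>
> 1. Compute $\mathcal H$ and $\hat\mu$ as in Lemma 3. Set $P\gets\emptyset$ and $\mathcal C\gets\emptyset$.
> 2. While some feasible tuple fails to explain some $i\notin P$:
>    - Add $i$ to $P$. Abort if $|P|=K$.
>    - Estimate $L(p_i,f)$ for all $f\in\mathcal H$.
>    - Estimate $L(p_{i'},c(V))$ for all $i'\in[n]$ and all new $V\in\mathcal V$.
> 3. For each box, initialize $U$ to the box. While $U\ne\emptyset$:
>    - Let $A$ be a largest stable subset of $U$.
>    - Add $\lceil\log_2(2/\delta)\rceil$ independent uniform members of $A$ to $\mathcal C$.
>    - Remove the typical members of $A$ from $U$.
> 4. Estimate $L(p_i,g_j)$ for all $i\in[n]$, $j\in[k]$ and $g\in\mathcal C$. Choose $g\in\mathcal C$ that minimizes the estimated value of $\max_i\min_jL(p_i,g_j)$. Assign to each distribution its empirically best $g_j$.

If the algorithm aborts or $\mathcal C$ is empty, it returns one fixed member of $\mathcal F$ for all distributions. It is therefore strongly proper.

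### 4.4 Analysis

**Definition 6.** Let $\mathcal E^{\mathsf{good}}$ be the event that the conclusions of Lemma 3 hold and that all estimates in Step 2 are accurate.

This event fails with probability at most $(2K+2)\delta'$. When it happens, there is a tuple $f^*\in\mathcal H^k$ with $\min_jL(p_i,f_j^*)\le(1+\eta)\epsilon$ for all $i$. By duplicating coordinates, we may assume that each $f_j^*$ meets this bound for some $i$. Moreover:

- $N_i$ contains every $f\in\mathcal H$ with $L(p_i,f)\le(1+\eta)\epsilon$, and its members have $L(p_i,f)\le(1+5\eta)\epsilon$.
- $N_i^+$ contains every $f\in\mathcal H$ with $L(p_i,f)\le4\epsilon$, and its members have $L(p_i,f)\le6\epsilon$. So all cells and all members of $\mathcal V$ are local.
- If $V$ covers $i$, then $L(p_i,c(V))\le(1+2\gamma)\epsilon$. Otherwise, $L(p_i,c(V))>(1+\gamma-2\eta)\epsilon$.

**Lemma 7.** *Under $\mathcal E^{\mathsf{good}}$, Step 2 does not abort. When it ends, $f^*$ explains every $i\in[n]$ and lies in a box.*

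*Proof.* Suppose that $|P|$ reaches $(k+1)^T$, and set $P_{T+1}=P$. For $t=T+1,T,\dots,2$, given a set $P_t$ of size at least $(k+1)^{t-1}$, let $i_t$ be its most recently added member.

The tuple that failed to explain $i_t$ was feasible at that time. So one of its coordinates, which we call $g_t$, lies in $N_i$ for all $i$ in some $P_{t-1}\subseteq P_t\setminus\{i_t\}$ with

$$|P_{t-1}|\ge(|P_t|-1)/k\ge(k+1)^{t-2}.$$

Finally, choose any $i_1\in P_1$.

For $t\le T$, let $V_t=N_{i_1}\cap\dots\cap N_{i_t}$. This set contains $g_{t+1}$, and it belonged to $\mathcal V$ before $i_{t+1}$ was added. Hence it does not cover $i_{t+1}$. For $t<T$ and $p=p_{i_{t+1}}$, we obtain

$$L(p,c(V_t))>(1+\gamma-2\eta)\epsilon,\qquad L(p,c(V_{t+1}))\le(1+5\eta)\epsilon.$$

These values differ by more than $14\sqrt\eta\,\epsilon$. Also, $L(p,c(V_t))\le14\epsilon$, because $V_t$ is local. Lemma 5(c) thus forces $\Gamma(V_{t+1})<\Gamma(V_t)-\eta\epsilon$. The total decrease exceeds $(T-1)\eta\epsilon\ge7\epsilon$, contradicting Lemma 5(a).

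The tuple $f^*$ is always feasible, so at the end it explains every $i\notin P$. It also explains every $i\in P$, since $N_i$ covers $i$.

Finally, fix $j$ and choose $i$ with $L(p_i,f_j^*)\le(1+\eta)\epsilon$. Some $V\subseteq N_{i'}$ with $i'\in P$ covers $i$. Then

$$L(p_{i'},f_j^*)\le L(p_{i'},c(V))+L(c(V),p_i)+L(p_i,f_j^*)\le4\epsilon.$$

So $f_j^*\in N_{i'}^+$, and $f_j^*$ lies in a cell. $\blacksquare$

**Lemma 8.** *Under $\mathcal E^{\mathsf{good}}$, Step 3 terminates with $\ln|\mathcal C|\lesssim\ln(2n)+\ln\Lambda$.*

*Proof.* Starting from $U$, repeatedly pass to a subset that witnesses instability. Each step retains at least a $\theta$ fraction of the tuples and decreases $\sum_j\Gamma(U_j)$ by more than $\eta\epsilon$. This sum starts at no more than $7k\epsilon$. Hence $U$ has a stable subset of size at least $\theta^{kT}|U|$.

For a fixed triple, fewer than $\theta|A|$ tuples fail the condition for being typical. To see this, take the failing tuple $f$ with the smallest score $\langle\phi,f_j\rangle_{\hat\mu}$. Fewer than $\theta|A|$ tuples have a score at least as large, and these include all failing tuples. There are at most $k^2K^T$ triples, so at least half of $A$ is typical.

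Each iteration therefore removes at least a $\theta^{kT}/2$ fraction of $U$. A box is exhausted within $1+2\theta^{-kT}k\ln|\mathcal H|$ iterations, and there are at most $3^{kK}$ boxes. Taking logarithms gives the claim. $\blacksquare$

**Lemma 9.** *Assume $\mathcal E^{\mathsf{good}}$, and let $A$ be the stable set in the iteration that removes $f^*$. At least half of the tuples $g\in A$ satisfy*

$$\max_i\min_jL(p_i,g_j)\le(\rho_k+O(\sqrt\eta))\epsilon,$$

*where the hidden constant is absolute.*

*Proof.* Fix $i$, and choose $j$ with $L(p_i,f_j^*)\le(1+\eta)\epsilon$. By Lemma 7, there are $j'$ and $V$ such that $f_{j'}^*\in V$ and $V$ covers $i$. Let $b,b',c,\phi$ be the functions associated with the triple $(j,j',V)$.

The cell containing $f_{j'}^*$ lies inside $V$, so $A_{j'}\subseteq V$. Lemma 5(a) gives

$$\langle1-2c,b'-c\rangle\le\eta\epsilon.\tag{7}$$

Since $A_j$ and $V$ are local, $L(p_i,b)$, $L(p_i,b')$ and $L(p_i,c)$ are all at most $14\epsilon$. In particular, $b$, $b'$ and $c$ are within $O(\sqrt\epsilon)$ of each other in norm.

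**Step 1: The test term is small.** Let $B=\{g\in A:\langle\phi,g_j-f_j^*\rangle_{\hat\mu}\ge0\}$. Since $f^*$ is typical, $|B|\ge\theta|A|$. By stability, Lemma 5(b) applies to $v=c(B_j)-b$. By the definition of $B$ and (6),

$$\langle\phi,f_j^*-b\rangle=\langle\phi,f_j^*-c(B_j)\rangle+\langle\phi,v\rangle\le\eta\epsilon+\langle\phi,v\rangle.$$

If $k=1$, then $\|\phi\|\le4\|c-b\|=O(\sqrt\epsilon)$. If $k\ge2$, then, because $\mathrm{clip}$ is $1$-Lipschitz and fixes $2b-1$,

$$\|\phi-(2b-1)\|\le\|8c-4b'-4b\|=O(\sqrt\epsilon).$$

In either case, Lemma 5(b) and Cauchy–Schwarz yield

$$\langle\phi,f_j^*-b\rangle\le O(\sqrt\eta\,\epsilon).\tag{8}$$

**Step 2: One of the two centers is accurate.** Apply Lemma 2 with $p=p_i$ and $f=f_j^*$, and substitute (7) and (8).

For $k=1$, we have $b=b'$, and we obtain $2L(p_i,b)\le(3+O(\sqrt\eta))\epsilon$. For $k\ge2$, we obtain $L(p_i,b)+2L(p_i,b')\le(5+O(\sqrt\eta))\epsilon$. So some $s\in\{j,j'\}$ satisfies

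$$L(p_i,c(A_s))\le(\rho_k+O(\sqrt\eta))\epsilon.$$

**Step 3: Most tuples are almost as accurate as the center.** Let

$$B'=\{g\in A:L(p_i,g_s)>L(p_i,c(A_s))+14\sqrt\eta\,\epsilon\}.$$

If $B'$ is nonempty, then $c(B'_s)$ satisfies the same strict inequality, because $L$ is affine in its second argument. By stability and Lemma 5(c), this forces $|B'|<\theta|A|$.

A union bound over $i$ excludes at most $n\theta|A|\le|A|/2$ tuples. $\blacksquare$

We can now combine the lemmas.

*Proof of Theorem 3.* The sequence of stable sets does not depend on the tuples drawn in Step 3. So, given $\mathcal E^{\mathsf{good}}$, the list $\mathcal C$ contains a tuple as in Lemma 9 with probability at least $1-\delta/2$. If the estimates in Step 4 are also accurate, every output has error at most $(\rho_k+O(\sqrt\eta))\epsilon$.

The total failure probability is at most $(2K+3)\delta'+\delta/2\le\delta$. Taking $\eta$ to be a sufficiently small constant times $\alpha^2$ gives the required accuracy.

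Step 1 uses $\lesssim\Lambda/\epsilon$ samples. Step 2 has at most $K$ iterations and $|\mathcal V|\le K^T$, so it uses $\lesssim(\Lambda+n\log(n/\delta))/\epsilon$ samples. By Lemma 8, Step 4 uses $\lesssim n(\log(n/\delta)+\ln\Lambda)/\epsilon$ samples. Since $n\ln\Lambda\le n\ln n+\Lambda$, the total is within the stated bound.

These counts hold under $\mathcal E^{\mathsf{good}}$. Aborting whenever the bound would be exceeded makes it hold always, and preserves the PAC guarantee. $\blacksquare$

## A Estimating the Marginal

*Proof of Lemma 3.* We use the $\epsilon$-net theorem [BEHW89]. For a set system of VC dimension $O(d)$, it states that $O((d\log(1/\beta)+\log(1/\delta'))/\beta)$ random points hit every set of measure at least $\beta$, except with probability $\delta'$.

Apply it with $\beta=\eta\epsilon$ to the sets $\{f\ne g\}$ for $f,g\in\mathcal F$. Let $\mathcal H$ contain one classifier for each labeling of the sample by $\mathcal F$. This gives the first property. By Sauer's lemma,

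$$\ln|\mathcal H|=O\big(d\log(1/(\eta\epsilon))+\log(1/\delta')\big)\lesssim\Lambda.$$

For the second property, we use Maurey's sampling argument. Let $t=\lceil(750/\eta)^2\rceil$. Let $\Phi_t\subseteq\Phi$ consist of the functions $\mathrm{clip}(15u)$ in which $u$ is an average of $t$ generators, with repetition allowed. Then $|\Phi_t|\le(2|\mathcal H|+2)^t$.

If $L(f,g)\le12\epsilon$, the function $\phi\cdot(f-g)$ is bounded by $1$ in absolute value and has second moment at most $12\epsilon$. Let $\hat\mu$ be the empirical measure of $\lesssim\Lambda/\epsilon$ fresh points. By Bernstein's inequality and a union bound, the following hold for all such pairs $f,g\in\mathcal H$, except with probability $\delta'$:

- $\hat\mu(f\ne g)\le13\epsilon$;
- (6) holds with error $\eta\epsilon/2$ for every $\phi\in\Phi_t$.

Now fix such a pair and any $\phi=\mathrm{clip}(15u)\in\Phi$. Draw $t$ generators independently according to the weights of $u$, and let $\phi'\in\Phi_t$ be the resulting function. At every point $x$, we have $\mathbb E|\phi(x)-\phi'(x)|\le15/\sqrt t$. Hence some choice of $\phi'$ satisfies

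$$\int_{\{f\ne g\}}|\phi-\phi'|\,d(\mu+\hat\mu)\le\frac{15\cdot25\epsilon}{\sqrt t}\le\frac{\eta\epsilon}2.$$

Together with the bound for $\phi'$, this proves (6) for $\phi$. $\blacksquare$
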